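\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\ic}{\mathbf{i}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\cF}{\mathcal{F}}
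\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{Minimax estimation of the coefficients of a linear time series in moderately high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how accurately a single impulse response, autoregressive coefficient or prediction weight of a $p$-dimensional linear process can be estimated from $n$ observations, when the coefficient matrices need not be sparse, symmetric or commuting. The process is taken to be invertible, with a transfer function of H\"older smoothness $s>1$ in operator norm and innovations that have four moments. It is shown that, for $p\le n^{1-\epsilon}$, the minimax mean squared error is of exact order
\[
\max_{k\ge1}\Big(\frac{p^{k-1}}{n^k}\Big)^{2ks/(2ks+k-1)}.
\]
The parametric rate is attainable if and only if $p=O(n^{1-1/(4s)})$. Below this boundary, an estimator is constructed that is asymptotically normal with the variance known from fixed dimension. Above it, every value of $k$ governs its own range of dimensions, so that the rate has infinitely many phase transitions. The lower bound rests on a reduction to bond percolation.
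\end{abstract}

\section{Introduction}
\label{sec:intro}

In this article, inference on the coefficients of a multivariate linear time series is studied when the dimension $p$ grows with the sample size $n$ and $p/n\to0$. For this moderately high-dimensional setting, \citet{WAP} derived the limiting spectral distributions of renormalized sample autocovariance matrices, assuming Hermitian and simultaneously diagonalizable coefficients. They named inference on model parameters and prediction among the purposes of their work. The coefficients and the prediction weights are, however, nonlinear functions of infinitely many autocovariance matrices, and a spectral limit for each of these matrices does not say how well any one coefficient can be estimated. That question is answered here by matching upper and lower bounds, with no algebraic restriction on the coefficients.

In fixed dimension, a long autoregression gives $\sqrt n$-consistent and asymptotically normal estimators; see \citet{Berk74}, \citet{LR} and \citet{Lut}. In growing dimension, \citet{NAP} estimate the joint eigenvalue distribution of commuting coefficients, and \citet{KPT} obtain inference on impulse responses under sparsity. \citet{MS} show that least squares has a first-order bias in time series regressions with many regressors, and they remove it when the feedback lasts finitely many periods. More is known for independent observations. Smooth functionals of a covariance matrix can be estimated efficiently for $p\le n^{1-\epsilon}$ \citep{Kol}, and regression coefficients and entries of the precision matrix admit normal inference for $p\log^2n=o(n)$ \citep{CK}. Regression functionals with $p$ of order $n$ or larger are treated by \citet{KV} and \citet{Lu}. None of these results covers the individual coefficients of a dense process of infinite order.

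The main contribution of this paper is the minimax rate for that problem. It differs from the independent case, since the parametric rate is lost already at $p\asymp n^{1-1/(4s)}$, where $s$ is the smoothness of the transfer function. It also differs from the classical theory of smooth integral functionals \citep{BR,BM}, in which the quadratic term of a Taylor expansion determines the rate and there is one phase transition. Here, the term of every order is the dominant obstruction on some interval of values of $\log p/\log n$.

Several ideas are taken from earlier work. Estimating the terms of a Taylor expansion from separate parts of the sample is a known device; see \citet{KL}. Keeping only certain combinations of resolution levels goes back to \citet{KP} and \citet{RLTV}. The percolation inequality is due to \citet{AB}, and a closely related one to \citet{PW}. The new ingredients are dimension-free bounds for products of spectral estimates and inverse Toeplitz operators, and a family of least favorable priors in which the parameter can be seen only through a chain of $k$ hidden dynamic factors.

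Section \ref{sec:main} states the results and explains the form of the rate. Sections \ref{sec:examples} and \ref{sec:app} contain examples and applications. The proofs occupy Sections \ref{sec:upper}--\ref{sec:clt}, and the tools they use are collected in the Appendix.

\section{Main results}
\label{sec:main}

\subsection{Assumptions}

The observations $X_1,\ldots,X_n$ come from the linear process
\begin{equation}\label{eq:proc}
X_t=\sum_{\ell=0}^\infty\A_\ell Z_{t-\ell},\qquad t\in\mZ,
\end{equation}
with unknown real $p\times p$ matrices $\A_0,\A_1,\ldots$ The transfer function is $g(z)=\sum_\ell\A_\ell^Tz^\ell$, also viewed as a function of the frequency $\nu$ through $z=e^{\ic\nu}$. Up to normalization, the spectral density is
\[
\psi=g^*g=\sum_{\tau\in\mZ}\Gam_\tau e^{\ic\tau\nu},\qquad \Gam_\tau=\mE[X_tX_{t+\tau}^T].
\]
Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For a periodic matrix function $F$, let $\|F\|_\infty=\sup_\nu\|F(\nu)\|$, and let $E_m(F)$ be the distance in this norm from $F$ to the trigonometric polynomials of degree less than $m$. Smoothness is measured by
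\[
\|F\|_{(s)}=\|F\|_\infty+\sup_{m\ge1}m^sE_m(F),
\]
which is one of the standard norms on the H\"older--Zygmund space of order $s$. Fix $s>1$, $L>1$ and $\mu_4\ge3$.

\begin{assu}
The innovations and coefficients satisfy the following conditions.
\begin{itemize}
\item[{\bf Z1}] The entries $Z_{jt}$ are real and i.i.d., with mean zero, variance one and $\mE[Z_{jt}^4]\le\mu_4$;
\item[{\bf A1}] $\|g\|_{(s)}\le L$;
\item[{\bf A2}] $g(z)$ is invertible and $\|g(z)^{-1}\|\le L$ for $|z|\le1$.
\end{itemize}
\end{assu}

The class of all such processes is denoted by $\mathcal P$. Condition {\bf A1} implies $\|\A_\ell\|\le L\ell^{-s}$ for $\ell\ge1$, so that $\sum_\ell\|\A_\ell\|$ is bounded on $\mathcal P$.

Write the best linear predictor of $X_{t+h}$ from $X_t,X_{t-1},\ldots$ as $\sum_{\ell\ge0}\boldsymbol\Pi_{h,\ell}X_{t-\ell}$. For fixed integers $h\ge1$, $\ell_0\ge0$ and given unit vectors $u,v\in\mR^p$, the parameter of interest is
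\[
\vartheta=u^T\boldsymbol\Pi_{h,\ell_0}v.
\]
The choice $\ell_0=0$ gives the impulse response $u^T\A_h\A_0^{-1}v$, and $h=1$ gives the coefficients of the AR($\infty$) representation. The minimax risk is
\[
\cR(n,p)=\inf_{\hat\vartheta}\sup_{\mathcal P}\mE[(\hat\vartheta-\vartheta)^2].
\]
Unless stated otherwise, positive constants $c,C$ depend only on $s,L,\mu_4,h,\ell_0$, and $n$ is taken sufficiently large.

\subsection{Result on the minimax risk}

For $k\ge1$, define
\begin{equation}\label{eq:rk}
r_k(n,p)=\Big(\frac{p^{k-1}}{n^k}\Big)^{2ks/(2ks+k-1)}.
\end{equation}
Then $r_1=1/n$ and, for $k\ge2$,
\begin{equation}\label{eq:compare}
r_k(n,p)\le1/n\quad\mbox{if and only if}\quad p\le n^{1-1/(2ks)}.
\end{equation}

\begin{thm}\label{thm:rate}
Let $p\ge2$, $u\perp v$ and $\epsilon>0$. With constants that may also depend on $\epsilon$, the following hold.
\begin{itemize}
\item[(a)] If $p\le n^{1-\epsilon}$, then $\cR(n,p)\asymp\max_{k\ge1}r_k(n,p)$.
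\item[(b)] If $p=n^{1-o(1)}$ and $p\log^3n=o(n)$, then $\cR(n,p)=n^{-2s/(2s+1)+o(1)}$.
\item[(c)] If $p\ge n^{1+\epsilon}$, then $\cR(n,p)\asymp1$.
\end{itemize}
The upper bounds hold for all unit vectors $u,v$. The lower bounds hold already for Gaussian processes.
\end{thm}

\begin{cor}\label{cor:phases}
Let $p\ge2$ and $u\perp v$.
\begin{itemize}
\item[(a)] For any sequence $p=p(n)$, $\cR(n,p)=O(1/n)$ if and only if $p=O(n^{1-1/(4s)})$.
\item[(b)] Put $\alpha_0=0$ and $\alpha_k=1-[k\{(k+1)(2s+1)-2\}]^{-1}$ for $k\ge1$. If $p\asymp n^\alpha$ with $\alpha_{k-1}\le\alpha\le\alpha_k$, then
\[
\cR(n,p)\asymp n^{-\gamma_k(\alpha)},\qquad \gamma_k(\alpha)=\frac{2ks\{k-(k-1)\alpha\}}{2ks+k-1}.
\]
\end{itemize}
\end{cor}

The risk exponent is thus piecewise linear in $\alpha$, with a kink at each $\alpha_k$, $k\ge1$. It decreases from $1$ to $2s/(2s+1)$ as $\alpha\uparrow1$, and it is zero for $\alpha>1$.

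\subsection{Intuition for the rate}

Divide the frequencies into $m$ bands. A band contains about $n/m$ Fourier coefficients of the data, and within it $\psi$ may deviate from a smoother function by $m^{-s}$. Ignoring these deviations in the $k$th term of the Taylor expansion of $\vartheta$ in $\psi$ causes a squared bias of order $m^{-2ks}$. Estimating their contribution without bias costs a variance of order $n^{-1}(pm/n)^{k-1}$. The two are balanced at the value $r_k$.

While $pm\le n$, terms of higher order are both smaller and no harder to estimate. Once $pm>n$, a band contains fewer observations than dimensions, even though $p/n\to0$. Terms of higher order are then smaller but noisier, and which of them is hardest depends on $p$.

\subsection{Asymptotic normality}

Integrals over $\nu$ are taken with respect to $d\nu/(2\pi)$ on $[-\pi,\pi]$. Let $L^r$ be the corresponding space of $\mC^p$-valued functions, with norm $\|\cdot\|_r$, and put $\langle\phi,\chi\rangle=\int\phi^*\chi$. Let $P$ be the orthogonal projection of $L^2$ onto the subspace $H^2$ of functions without negative frequencies. Define
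\begin{equation}\label{eq:sigma}
a=e^{-\ic h\nu}u,\qquad b=e^{\ic\ell_0\nu}v,\qquad
\sigma^2=\int\|(I-P)ga\|^2\,\|P(g^*)^{-1}b\|^2 .
\end{equation}

\begin{thm}\label{thm:clt}
Suppose that $p=o(n^{1-1/(4s)})$ and let $u,v$ be any unit vectors. Then there are estimators $\hat\vartheta$ and $\hat\sigma$ such that, uniformly over $\mathcal P$, $\hat\sigma/\sigma\to1$ in probability and $\sqrt n(\hat\vartheta-\vartheta)/\hat\sigma\to N(0,1)$ in distribution.
\end{thm}

For impulse responses, $\sigma^2=\|\A_0^{-1}v\|^2\sum_{\ell<h}\|\A_\ell^Tu\|^2$. This is the variance that \citet{Lut} obtained for long autoregressions in fixed dimension.

\begin{rem}
The smoothness $s$ is treated as known. The risk is not determined for $p$ between $n/\log^3n$ and $n^{1+o(1)}$; when $p\asymp n$, even the exponent for independent regression depends on the constants of the class \citep{Lu}. The lower bounds use noncommuting coefficients and an unknown $\A_0$, and they are not claimed for the commuting submodel.
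\end{rem}

\section{Examples}
\label{sec:examples}

\begin{exa}
For $s=2$, the risk is of order $1/n$ up to $p=n^{7/8}$. It is of order $(p/n^2)^{8/9}$ from there to $p=n^{25/26}$, and of order $(p^2/n^3)^{6/7}$ from there to $p=n^{53/54}$. The exponents at these three points are $1$, $12/13$ and $8/9$, and the limiting exponent is $4/5$.
\end{exa}

\begin{exa}
\citet{WAP} assume $\A_0=\I$ and a bound on $\sum_\ell\ell^4\|\A_\ell\|$, which gives {\bf A1} with $s=4$. If their process is real and satisfies {\bf A2}, then Theorem \ref{thm:clt} applies to each entry of $\A_h$ for $p=o(n^{15/16})$. Symmetry and simultaneous diagonalizability are not needed.
\end{exa}

\begin{exa}
Consider ARMA processes that satisfy {\bf A2} and for which $g$ is analytic and bounded on a disc of radius larger than one, uniformly in $p$. Then {\bf A1} holds for every $s$, with $L$ depending on $s$. Theorem \ref{thm:clt} therefore applies for $p\le n^{1-\epsilon}$ and any $\epsilon>0$, without knowledge of the model orders.
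\end{exa}

\section{Applications}
\label{sec:app}

Under the conditions of Theorem \ref{thm:clt}, the interval $\hat\vartheta\pm1.96\,\hat\sigma/\sqrt n$ has asymptotic coverage $0.95$, uniformly over $\mathcal P$. With $u$ and $v$ coordinate vectors, it tests whether a given lag of one series enters the $h$-step forecast of another, after controlling for the entire past of all $p$ series. To first order, the growing number of controls does not lengthen the interval.

Beyond the boundary, intervals of this length do not exist. Section \ref{sec:lower} constructs two priors under which $\vartheta\ge c\max_kr_k^{1/2}$ and $\vartheta\le-c\max_kr_k^{1/2}$, respectively, and for which the laws of the data are within $1/2$ in total variation. Hence, in the setting of Theorem \ref{thm:rate}(a), every interval with coverage at least $0.9$ on $\mathcal P$ has length at least $2c\max_kr_k^{1/2}$ with probability at least $0.3$ for some process. This applies to bootstrap and bias-corrected intervals as well.

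\section{Proof of the upper bounds in Theorem \ref{thm:rate}}
\label{sec:upper}

\subsection{Expansion of the parameter}

For a bounded and uniformly positive definite Hermitian matrix function $F$, define
\[
G_F=(PF|_{H^2})^{-1}P,\qquad a_F=a-G_FFa,\qquad b_F=G_Fb,\qquad\vartheta(F)=\langle G_FFa,b\rangle .
\]
The operator $G_F$ is self-adjoint on $L^2$. For $\phi=\sum_\ell\phi_\ell e^{\ic\ell\nu}$ with real coefficients, put $X_t(\phi)=\sum_\ell\phi_\ell^TX_{t-\ell}$. Then $X_t(\phi)=\sum_\ell(g\phi)_\ell^TZ_{t-\ell}$ and $\mE[X_t(\phi)X_t(\chi)]=\langle\phi,\psi\chi\rangle$. By the normal equations, the predictor of $u^TX_{t+h}=X_t(a)$ is $X_t(G_\psi\psi a)$. Thus $\vartheta=\vartheta(\psi)$.

By {\bf A2}, $g^{-1}$ preserves $H^2$ and $P(g^*)^{-1}(I-P)=0$. Consequently,
\begin{equation}\label{eq:G}
G_\psi=g^{-1}P(g^*)^{-1},\qquad ga_\psi=(I-P)ga,\qquad gb_\psi=P(g^*)^{-1}b.
\end{equation}
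In particular, $|\vartheta|\le\|g^{-1}Pga\|_2\le L^2$, which is the upper bound in part (c).

\begin{lemma}\label{lem:expand}
There is $c_0>0$ with the following property. Let $\psi_0$ be Hermitian and suppose that $\Delta=\psi-\psi_0$ satisfies $\|\Delta\|_\infty\le c_0$. Write $G_0,a_0,b_0$ for $G_{\psi_0},a_{\psi_0},b_{\psi_0}$, and put
\[
\Lambda_k(F_1,\ldots,F_k)=\langle a_0,F_1G_0F_2\cdots G_0F_kb_0\rangle .
\]
Then $G_0$ has norm at most $C$ on $L^2$ and on $L^4$, and $\|a_0-a_\psi\|_4+\|b_0-b_\psi\|_4\le C\|\Delta\|_\infty$. Moreover, $|\Lambda_k(F_1,\ldots,F_k)|\le C^k\prod_i\|F_i\|_\infty$ and, for every $K\ge1$,
\begin{equation}\label{eq:taylor}
\Big|\vartheta-\vartheta(\psi_0)-\sum_{k=1}^K(-1)^{k-1}\Lambda_k(\Delta,\ldots,\Delta)\Big|\le(C\|\Delta\|_\infty)^{K+1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:G} and Lemma \ref{lem:fourier}(a), $G_\psi$ has norm at most $C$ on both spaces. For small $c_0$, $\psi_0$ is uniformly positive definite, since $\psi\ge L^{-2}\I$, and $G_0=\sum_{i\ge0}(G_\psi\Delta)^iG_\psi$ converges in both operator norms. This gives all the norm bounds. Next, $a-a_0\in H^2$ and $P\psi_0a_0=0$. Therefore
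\[
G_\psi\psi a-G_0\psi_0a=G_\psi\psi a_0=G_\psi\Delta a_0,
\]
so that $\vartheta-\vartheta(\psi_0)=\langle a_0,\Delta G_\psi b\rangle$. Substituting $G_\psi=G_0-G_0\Delta G_\psi$ a total of $K$ times yields \eqref{eq:taylor}.
\end{proof}

\subsection{Spectral estimates from one block}

Let $N\ge p$. Consider an interval $I$ of observation times with $N\le|I|\le\kappa N$, called a block, and call the $N$ times preceding it its gap. Let $\cF_I$ be generated by the innovations before the gap. Constants may depend on $\kappa$, which equals one except in Section \ref{sec:clt}. Define
\[
\hat\Gam_\tau=\frac1{|I|-|\tau|}\sum_{t\colon t,t+\tau\in I}X_tX_{t+\tau}^T .
\]
For $1\le m\le\lceil\sqrt N\rceil$, an \emph{error of bandwidth $m$} is a Hermitian matrix function
\[
\xi(\nu)=\sum_{|\tau|\le2m}c_\tau(\hat\Gam_\tau-\Gam_\tau)e^{\ic\tau\nu}
\]
with nonrandom weights $c_\tau=c_{-\tau}\in[0,1]$. Different blocks are not independent, and so the next lemma is stated conditionally.

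\begin{lemma}\label{lem:block}
There is an event $\Omega_I\in\cF_I$ with $\mP(\Omega_I^c)\le C/N$ on which the following hold, for every error $\xi$ of bandwidth $m$ and all $\cF_I$-measurable $\phi,\chi\in L^4$.
\begin{itemize}
\item[(a)] $\mE[|\langle\phi,\xi\chi\rangle|^2\mid\cF_I]\le CN^{-1}\|\phi\|_4^2\|\chi\|_4^2$;
\item[(b)] $\mE[\|\xi\chi\|_4^2\mid\cF_I]\le C(pm/N)\|\chi\|_4^2$;
\item[(c)] $\mE[\|\xi\|_\infty\mid\cF_I]\le Cm\sqrt{p/N}\log N$.
\end{itemize}
\end{lemma}

\begin{proof}
{\em Step 1:} Stack the observations of the block into a vector $X=\B Z+Y$. Here $Z$ collects the at most $CpN$ innovation entries from the gap and the block, and $Y=\Hm Z'$ is the contribution of the earlier ones. Both $\B$ and $\Hm$ are submatrices of the convolution operator \eqref{eq:proc}, and hence $\|\B\|\le L$. Only lags above $N$ occur in $\Hm$, so it does not change if a polynomial of degree less than $N$ is subtracted from $g$. Thus $\|\Hm\|\le LN^{-s}$. Using Lemma \ref{lem:moments}(a) for the variance,
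\[
\mE\|Y\|^2=\|\Hm\|_F^2\le CpN^{1-2s}\le C,\qquad
\mathrm{Var}(\|Y\|^2)\le C\|\Hm\|^2\|\Hm\|_F^2\le C/N .
\]
Take $\Omega_I=\{\|Y\|^2\le\mE\|Y\|^2+1\}$. For the rest of the proof, work on $\Omega_I$ and write $\mE_I$ for expectation given $\cF_I$.

For an $\cF_I$-measurable complex matrix $\M$, let $Q(\M)=X^T\M X-\tr(\M\,\mE[XX^T])$. With $y_i$ denoting the columns of $\B$, $Q=Q_1+Q_2$, where
\begin{align*}
Q_1&=\sum_{i\ne i'}(y_i^T\M y_{i'})Z_iZ_{i'}+Y^T(\M+\M^T)\B Z+\tr\{\M(YY^T-\Hm\Hm^T)\},\\
Q_2&=\sum_i(y_i^T\M y_i)(Z_i^2-1).
\end{align*}
The trace is at most $C\|\M\|$ in modulus. Lemma \ref{lem:moments}(a) therefore gives
\begin{equation}\label{eq:Q}
\mE_I|Q_1|^4\le C\|\M\|_F^4,\qquad\mE_I|Q_2|^2\le C\|\M\|_F^2 .
\end{equation}

{\em Step 2:} One has $\langle\phi,\xi\chi\rangle=Q(\M)$, where the $(t,t+\tau)$ block of $\M$ is $c_\tau(|I|-|\tau|)^{-1}\int\bar\phi\chi^Te^{\ic\tau\nu}$. By Bessel's inequality, $\|\M\|_F^2\le CN^{-1}\int\|\phi\|^2\|\chi\|^2$. This proves (a).

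{\em Step 3:} The $j$th coordinate of $\xi(\nu)\chi(\nu)$ equals $Q(\M)$ for the matrix with blocks $c_\tau(|I|-|\tau|)^{-1}e^{\ic\tau\nu}e_j\chi(\nu)^T$, where $e_j$ is the $j$th coordinate vector. Here $\|\M\|_F^2\le C(m/N)\|\chi(\nu)\|^2$. Split $\xi\chi=W_1+W_2$ according to $Q=Q_1+Q_2$. By \eqref{eq:Q},
\[
\mE_I\|W_1(\nu)\|^4\le p\sum_{j=1}^p\mE_I|W_{1j}(\nu)|^4\le C(pm/N)^2\|\chi(\nu)\|^4 .
\]
Integration and Jensen's inequality give the bound in (b) for $W_1$. Further, $W_2=\sum_i(Z_i^2-1)d_i$ with $\cF_I$-measurable functions satisfying
\[
\|d_i(\nu)\|\le\frac CN\Big(\sum_\ell\|\A_\ell\|\Big)^2\|\chi(\nu)\|\le\frac CN\|\chi(\nu)\| .
\]
There are at most $CpN$ summands, so that $\mE_I\|W_2\|_4^2\le C(p/N)\|\chi\|_4^2$ by Lemma \ref{lem:moments}(b). This proves (b).

{\em Step 4:} The terms of $\hat\Gam_\tau-\Gam_\tau$ that involve $Y$ or $\Hm$ have norm at most $CN^{-1}(\|\B Z\|+1)$, which has mean at most $C\sqrt{p/N}$. The remaining part is $(|I|-|\tau|)^{-1}\sum_{\ell,\ell'}\A_\ell\mathbf W_{\ell\ell'}\A_{\ell'}^T$. Each $\mathbf W_{\ell\ell'}$ is a sum of at most $|I|$ matrices $Z_tZ_{t+d}^T-\mE[Z_tZ_{t+d}^T]$ with a common $d$. These are independent if $d=0$. Otherwise they form two independent families, according to the parity of $\lfloor t/|d|\rfloor$.

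Apply Lemma \ref{lem:tropp} to each family. The variance parameter is at most $CNp$. Since $\mathrm{Var}(\|Z_t\|^2)\le\mu_4p$, the maximum of $\|Z_t\|^4$ over $2|I|$ times has mean at most $C(p^2+Np)$. Hence $\mE\|\mathbf W_{\ell\ell'}\|\le C\sqrt{Np}\log N$. Summation over $\ell$, $\ell'$ and $\tau$ proves (c).
\end{proof}

\subsection{Construction of the estimator}
\label{sec:estimator}

Assume that $p\log^3n=o(n)$, and set
\[
\rho=(p\log^3n/n)^{1/8},\qquad K=\lceil\log n/\log(1/\rho)\rceil,\qquad N=\lfloor n/(6K)\rfloor .
\]
Then $\rho^K\le1/n$, $K=o(\log n)$ and $N\ge n/\log n\ge p$. If $p\le n^{1-\epsilon}$, then $K$ is bounded. Below, $C$ does not depend on $K$. Arrange $3K$ successive blocks of length $N$, each preceded by its gap, within $\{1,\ldots,n\}$.

Let $V_m$ be the de la Vall\'ee Poussin operator, which multiplies the $\tau$th Fourier coefficient by $\min\{1,(2-|\tau|/m)_+\}$. Let $V_m\hat\psi$ be the estimate of $V_m\psi$ obtained by using the $\hat\Gam_\tau$ of one block. By Lemma \ref{lem:fourier}, $\|\psi-V_m\psi\|_\infty\le Cm^{-s}$.

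A pilot estimate is obtained by the usual median device. Compute $V_m\hat\psi$ with $m=\lceil\rho^{-2}\rceil$ on each of the first $2K$ blocks. Let $\psi_0$ be the first of these estimates that is within $2\rho$, in $\|\cdot\|_\infty$, of more than $K$ of them, itself included. If there is none, or if it is not positive definite, put $\psi_0=\I$.

Call a block bad if its estimate is farther than $\rho$ from $\psi$. Since $\sqrt{p/N}\log N\le\rho^4$, Lemma \ref{lem:block}(c) and Markov's inequality show that, on $\Omega_I$, block $I$ is bad with conditional probability at most $C\rho$. If fewer than $K$ blocks are bad, then $\|\psi_0-\psi\|_\infty\le3\rho$. By successive conditioning, the event
\[
\mathcal G=\{\|\psi_0-\psi\|_\infty\le3\rho\}\cap\bigcap_I\Omega_I
\]
satisfies
\begin{equation}\label{eq:good}
\mP(\mathcal G^c)\le CK/N+4^K(C\rho)^K\le C^K/N .
\end{equation}

Next, let $m_0=\lceil\min\{N/p,N^{1/(4s)}\}\rceil$, $m_j=2^jm_0$ and $m_\star=\lceil\sqrt N\rceil$. Define
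\[
\Delta_0=V_{m_0}\psi-\psi_0,\qquad\Delta_j=(V_{m_j}-V_{m_{j-1}})\psi\quad(j\ge1),\qquad\Delta_\star=(V_{m_\star}-V_{m_0})\psi .
\]
Then $\Delta=\sum_{j\ge0}\Delta_j$, and
\begin{equation}\label{eq:pieces}
\|\Delta_j\|_\infty\le Cm_j^{-s}\quad(j\ge1),\qquad\Big\|\sum_{j\ge1}\Delta_j-\Delta_\star\Big\|_\infty\le CN^{-s/2}.
\end{equation}
On $\mathcal G$, every piece has norm at most $\varepsilon_n=C(\rho+m_0^{-s})=o(1)$. Replacing $\psi$ with $\hat\psi$ defines $\hat\Delta_j$, and $\hat\Delta_j-\Delta_j$ is an error of bandwidth $m_j$ whenever $m_j\le m_\star$. This includes $j=\star$.

For a pattern $\jj=(j_1,\ldots,j_k)$, write $\Lambda_\jj=\Lambda_k(\Delta_{j_1},\ldots,\Delta_{j_k})$. Let $\mathcal N_k$ be the set of $\jj\in\{0,1,\ldots\}^k$ with at least two nonzero entries. For $\jj\in\mathcal N_k$, put
\[
\size(\jj)=\prod_{i\colon j_i>0}m_{j_i}^{-s},\qquad\err(\jj)=N^{-1/2}\,2^{(\sum_ij_i-\max_ij_i)/2}.
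\]
The set $\mathcal J_k$ of retained patterns consists of $(0,\ldots,0)$, the $k$ patterns with one entry $\star$ and zeros elsewhere, and those $\jj\in\mathcal N_k$ for which $\err(\jj)\le\size(\jj)$. The last condition forces $m_{j_i}\le N^{1/(2s)}\le m_\star$, so $\mathcal J_k$ is finite.

For $\jj\in\mathcal J_k$, let $i^*$ be a position of largest bandwidth. Assign the last $k$ blocks, in chronological order, to the positions
\begin{equation}\label{eq:order}
1,2,\ldots,i^*-1,\ k,k-1,\ldots,i^* .
\end{equation}
Put $\hat\Lambda_\jj=\Lambda_k(\hat\Delta_{j_1},\ldots,\hat\Delta_{j_k})$, where each factor is computed from its own block. The estimator $\hat\vartheta$ is
\[
\vartheta(\psi_0)+\sum_{k=1}^K(-1)^{k-1}\sum_{\jj\in\mathcal J_k}\hat\Lambda_\jj ,
\]
truncated to $[-L^2,L^2]$. It is real because all functions involved have real Fourier coefficients.

\subsection{Bound on the random part}

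The following bound does not involve the largest bandwidth of the pattern.

\begin{lemma}\label{lem:random}
For $\jj\in\mathcal J_k$,
\[
\mE\big[|\hat\Lambda_\jj-\Lambda_\jj|^2\,1_{\mathcal G}\big]\le\frac{C^k}N\prod_{i\ne i^*}\Big(\varepsilon_n^2+\frac{pm_{j_i}}N\Big).
\]
\end{lemma}

\begin{proof}
Replace the true factors with their estimates one at a time, in the order \eqref{eq:order}. The increment at position $i$ is $\langle\phi,(\hat\Delta_{j_i}-\Delta_{j_i})\chi\rangle$, where
\[
\phi=G_0F_{i-1}\cdots G_0F_1a_0,\qquad\chi=G_0F_{i+1}\cdots G_0F_kb_0 .
\]
Here $F_{i'}=\hat\Delta_{j_{i'}}$ if $i'$ precedes $i$ in \eqref{eq:order}, and $F_{i'}=\Delta_{j_{i'}}$ otherwise. Thus $\phi$ and $\chi$ are determined by earlier blocks. Lemma \ref{lem:block}(a) bounds the conditional second moment of the increment by $CN^{-1}\|\phi\|_4^2\|\chi\|_4^2$.

In both $\phi$ and $\chi$, the estimated factors are applied first and in chronological order. Moreover, those in $\phi$ come from earlier blocks than those in $\chi$. The factors can therefore be removed from the outside, first in $\chi$ and then in $\phi$. Since $G_0$ is bounded on $L^4$, a true factor contributes $C\varepsilon_n^2$. An estimated factor contributes $C(\varepsilon_n^2+pm_{j_{i'}}/N)$, by Lemma \ref{lem:block}(b) applied to its block. Before each conditioning, the indicators of the events $\Omega_I$ of later blocks are dropped.

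This gives the asserted bound for the increment at $i^*$. For $i\ne i^*$, the factor at $i^*$ is a true one, and its contribution $\varepsilon_n^2$ is at most the unused term $\varepsilon_n^2+pm_{j_i}/N$. Summing the $k$ increments completes the proof.
\end{proof}

\subsection{Summation over patterns}

Since $pm_j/N\le2^{j+1}$, Lemma \ref{lem:random} bounds the root mean squared error on $\mathcal G$ of a retained pattern by $C^k\err(\jj)$ if $\jj\in\mathcal N_k$, and by $C^kN^{-1/2}$ otherwise. An omitted pattern in $\mathcal N_k$ satisfies $|\Lambda_\jj|\le C^k\size(\jj)$. By \eqref{eq:pieces}, the integer patterns with exactly one nonzero entry sum to the patterns containing $\star$, up to $C^kN^{-s/2}$. Together with \eqref{eq:taylor} and \eqref{eq:good}, this yields
\begin{equation}\label{eq:risk}
\big(\mE[(\hat\vartheta-\vartheta)^2]\big)^{1/2}\le C^K\Big(N^{-1/2}+\sum_{k=2}^K\sum_{\jj\in\mathcal N_k}\min\{\err(\jj),\size(\jj)\}\Big).
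\end{equation}

For part (a), $K$ is bounded and $N\asymp n$. Consider the patterns with exactly $q\ge2$ nonzero entries. Let $J$ be the largest entry and $S$ the sum of the others. Then $J=\lceil S/(q-1)\rceil+D$ for an integer $D\ge0$. Every nonzero entry lies between $J-(q-1)(D+1)$ and $J$, so at most $C(1+D)^q$ patterns share a pair $(S,D)$. For these patterns,
\[
\err(\jj)=N^{-1/2}2^{S/2},\qquad\size(\jj)\le m_0^{-qs}\,2^{-sD}\,2^{-qsS/(q-1)}.
\]
The first expression increases geometrically in $S$ and the second decreases geometrically. The sum over $S$ of their minimum is thus at most a constant times their common value at the crossing point. With $\omega=2qs/(2qs+q-1)$, that value is
\[
N^{-\omega/2}\big(m_0^{-qs}2^{-sD}\big)^{1-\omega}=(Nm_0^{q-1})^{-\omega/2}\,2^{-s(1-\omega)D}.
\]
This is summable in $D$ against $(1+D)^q$. If $m_0\ge N/p$, then $(Nm_0^{q-1})^{-\omega}\le r_q(N,p)$. Otherwise $m_0\ge N^{1/(4s)}\ge N^{1/(2qs)}$, and $(Nm_0^{q-1})^{-\omega}\le1/N$. The upper bound in (a) follows.

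For part (b), fix $0<\omega<2s/(2s+1)$, so that $\omega/2<s(1-\omega)$. Then
\[
\sum_{\jj\in\mathcal N_k}\err(\jj)^\omega\size(\jj)^{1-\omega}\le N^{-\omega/2}\Big(\sum_{j\ge0}2^{j\{\omega/2-s(1-\omega)\}}\Big)^k=N^{-\omega/2}C_\omega^k .
\]
Since $K=o(\log n)$, \eqref{eq:risk} gives $\cR(n,p)\le n^{-\omega+o(1)}$. It remains to let $\omega\uparrow2s/(2s+1)$.

\section{Proof of the lower bounds in Theorem \ref{thm:rate}}
\label{sec:lower}

In this section $k\ge1$ is fixed, and constants may depend on it.

\begin{pro}\label{pro:lower}
If $u\perp v$ and $p\ge k+1$, then $\cR(n,p)\ge c\min\{1,r_k(n,p)\}$, even when $\mathcal P$ is restricted to Gaussian processes.
\end{pro}

It may be assumed that $r_k\ge1/n$, since otherwise the claim follows from the case $k=1$. For a small constant $\eta_0>0$, put
\[
m=\lceil r_k^{-1/(2ks)}\rceil,\qquad\eta=\eta_0m^{-s},\qquad\lambda=\frac{n\eta^2}{pm}.
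\]
Then $m^{2ks+k-1}\ge n^k/p^{k-1}$, and
\begin{equation}\label{eq:calib}
m\le2\sqrt n,\qquad\eta^{2k}\ge c\eta_0^{2k}\min\{1,r_k\},\qquad pm\lambda^k\le\eta_0^{2k},\qquad\lambda\le\eta_0^2 .
\end{equation}

\subsection{The prior}

Fix a nonzero smooth function $0\le\beta\le1$ with compact support in $(0,1)$. For $j=1,\ldots,m$, let $\beta_j(\nu)=\beta(m|\nu|/\pi-j+1)$ on $[-\pi,\pi]$. These functions are even, and $\beta_j$ is supported in the $j$th band $\{j-1<m|\nu|/\pi\le j\}$.

If $k\ge2$, let $d=\lfloor(p-2)/(k-1)\rfloor\ge cp$, and extend $u,v$ to an orthonormal system by real vectors $e_{ix}$, $1\le i<k$, $1\le x\le d$. With independent uniform signs $\varsigma$ and $\varsigma_{ijx}$, define
\[
w_{0j}=u,\qquad w_{ij}=d^{-1/2}\sum_{x=1}^d\varsigma_{ijx}e_{ix}\quad(1\le i<k),\qquad w_{kj}=\varsigma v .
\]
Let $R$ be a large integer constant. Let $\mathbf U(\nu)$ be the unitary matrix that multiplies $u$ by $e^{-\ic h\nu}$, $v$ by $e^{\ic\ell_0\nu}$, and their orthogonal complement by $e^{\ic Rm\nu}$. Put $y_{ij}=\mathbf Uw_{ij}$, so that $y_{0j}=a$ and $y_{kj}=\varsigma b$. The random spectral density is
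\[
\psi=\I+\Delta,\qquad\Delta=\eta\sum_{j=1}^m\beta_j\sum_{i=1}^k(y_{i-1,j}+y_{ij})(y_{i-1,j}+y_{ij})^* .
\]
Thus, in every band, $k$ factors link $u$ to $\varsigma v$ through hidden directions.

The function $\Delta$ is nonnegative definite and has real Fourier coefficients. Its derivatives satisfy $\|\Delta^{(q)}\|_\infty\le C\eta m^q$ for each fixed $q\ge0$, where $C$ may depend on $q$ and $R$. Lemma \ref{lem:fourier}(c) with $q>s$ gives $\|\Delta\|_{(s)}\le C\eta m^s=C\eta_0$. By Lemma \ref{lem:factor}, for small $\eta_0$ every such $\psi$ is the spectral density of a Gaussian process in $\mathcal P$.

\subsection{Separation of the parameter values}

\begin{lemma}\label{lem:sep}
If $R$ is chosen large and then $\eta_0$ small, then $(-1)^{k-1}\varsigma\,\vartheta\ge c\eta^k$ for all values of the signs.
\end{lemma}

\begin{proof}
Apply \eqref{eq:taylor} with $\psi_0=\I$ and $K=k$. Then $G_0=P$, $a_0=a$, $b_0=b$ and $\vartheta(\psi_0)=0$, and the remainder is $O(\eta^{k+1})$. The matrix $\Delta$ is block tridiagonal with respect to the $k+1$ subspaces spanned by $u$, $(e_{1x})_x,\ldots,(e_{k-1,x})_x$ and $v$, and $P$ commutes with the projections onto them. Hence the terms of order less than $k$ vanish, and
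\[
\Lambda_k(\Delta,\ldots,\Delta)=\langle a,D_1PD_2\cdots PD_kb\rangle,\qquad D_i=\eta\sum_j\beta_jy_{i-1,j}y_{ij}^* .
\]
Because the bands are disjoint, $\|D_i\|_\infty\le\eta$ and
\[
D_{i+1}\cdots D_kb=\varsigma\eta^{k-i}\sum_j\beta_j^{k-i}y_{ij}.
\]
For $1\le i<k$, this function equals $\eta^{k-i}e^{\ic Rm\nu}\chi$, where $\|\chi'\|_\infty\le C'm$ and $C'$ does not depend on $R$. By Parseval's identity, its image under $I-P$ has norm at most $C'\eta^{k-i}/R$. Deleting the projections from right to left therefore gives
\[
\Big|\Lambda_k(\Delta,\ldots,\Delta)-\varsigma\eta^k\int_0^1\beta(x)^kdx\Big|\le kC'\eta^k/R ,
\]
and the assertion follows.
\end{proof}

\subsection{Reduction to percolation}

\begin{lemma}\label{lem:tv}
For small $\eta_0$, the laws of $(X_1,\ldots,X_n)$ given $\varsigma=1$ and given $\varsigma=-1$ are at total variation distance at most $1/2$.
\end{lemma}

\begin{proof}
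{\em Step 1:} The process is first replaced with a periodic one. Fix all signs, let $\nu_l=\pi l/n$, and put
\[
\tilde\Gam_\tau=\frac1{2n}\sum_{-n<l\le n}\psi(\nu_l)e^{-\ic\tau\nu_l}=\sum_{q\in\mZ}\Gam_{\tau+2nq}.
\]
Since $\Delta''(\nu)$ has rank at most $k+1$, integration by parts gives $\|\Gam_\tau\|_F\le C\eta m^2/\tau^2$ for $\tau\ne0$. By \eqref{eq:calib}, $\|\tilde\Gam_\tau-\Gam_\tau\|_F\le C\eta/n$ for $|\tau|<n$. The two resulting $np\times np$ covariance matrices therefore differ by at most $C\eta$ in Frobenius norm, and both are bounded below by the identity. The Kullback--Leibler divergence of the two Gaussian laws is thus at most $C\eta^2$, and their total variation distance is at most $C\eta$. The latter bound is preserved by averaging over signs.

{\em Step 2:} For $0<l<n$ and $o\in\{1,2\}$, let $j$ be the band containing $\nu_l$ and define
\[
Y_{lo}=\{\eta\beta_j(\nu_l)\}^{1/2}\sum_{i=1}^k(w_{i-1,j}+w_{ij})\zeta_{ilo}+N_{lo},
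\]
with independent $\zeta_{ilo}\sim N(0,1)$ and $N_{lo}\sim N(0,\I)$. Given the signs, $W_l=\mathbf U(\nu_l)(Y_{l1}+\ic Y_{l2})/\sqrt2$ is circular Gaussian with covariance $\psi(\nu_l)$. Put $W_{-l}=\bar W_l$, and let $W_0,W_n$ be independent $N(0,\I)$ vectors. Then $(2n)^{-1/2}\sum_lW_le^{\ic t\nu_l}$ has autocovariances $\tilde\Gam_\tau$. This map does not involve the signs, so it suffices to bound the information about $\varsigma$ in the $Y_{lo}$.

{\em Step 3:} Two further pieces of information are revealed. The first consists of all moduli $|\zeta_{ilo}|$. For the second, note that the coordinate of $Y_{lo}$ along $e_{ix}$ is
\[
\{\eta\beta_j(\nu_l)/d\}^{1/2}\varsigma_{ijx}(\zeta_{ilo}+\zeta_{i+1,l,o})+N(0,1).
\]
Write it as the sum of two observations, one for each $\zeta$, with independent $N(0,1/2)$ noise, and reveal both. Denote all revealed data by $\mathcal Y$.

Form a graph with two terminal vertices, carrying the spins $1$ and $\varsigma$, loading vertices with spins $\varsigma_{ijx}$, and factor vertices with spins $\mathrm{sign}(\zeta_{ilo})$. Given the moduli, each informative observation is a known multiple of the product of two spins plus independent Gaussian noise. Join these two vertices by an edge. Every edge has exactly one factor vertex as an endpoint. If $\zeta$ is the corresponding factor, the signal-to-noise ratio of the edge is at most $\eta\zeta^2$ when the other endpoint is a terminal, and at most $2\eta\zeta^2/d$ otherwise. Multiplying all spins by one more independent sign makes them i.i.d.\ and leaves their pairwise products unchanged. Hence Lemma \ref{lem:perc} applies conditionally on the moduli.

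{\em Step 4:} Different bands meet only at the terminals. A self-avoiding path between the terminals thus stays in one band. It alternates between $q$ factor vertices and $q-1$ loading vertices, where $q\ge k$. There are at most $m(Cn/m)^q(Cp)^{q-1}$ such paths. Each factor vertex of a path lies on two of its edges, and $\mE[\zeta^4]=3$. After averaging over the moduli, the path is therefore open with probability at most $C^q\eta^2(\eta/p)^{2q-2}$. By the union bound and \eqref{eq:calib},
\[
\mE\big[\mE[\varsigma\mid\mathcal Y]^2\big]\le pm\sum_{q\ge k}(C\lambda)^q\le C\eta_0^{2k}.
\]
The total variation distance between the laws of $\mathcal Y$ given $\varsigma=\pm1$ equals $\mE|\mE[\varsigma\mid\mathcal Y]|\le C\eta_0^k$. Adding the error from Step 1 and taking $\eta_0$ small proves the lemma.
\end{proof}

\subsection{Completion of the proofs}

By Lemma \ref{lem:tv}, every estimator satisfies $(-1)^{k-1}\varsigma\hat\vartheta\le0$ with probability at least $1/4$ under the prior. By Lemma \ref{lem:sep}, its error is then at least $c\eta^k$. In view of \eqref{eq:calib}, Proposition \ref{pro:lower} follows.

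For Theorem \ref{thm:rate}(a), \eqref{eq:compare} shows that the maximum of $r_k$ is attained either at $k=1$, or at some $2\le k<1/(2s\epsilon)$ with $p>n^{3/4}\ge k+1$. The proposition applies in both cases. In part (b), $r_k=n^{-2ks/(2ks+k-1)+o(1)}$ for every fixed $k$, and one lets $k\to\infty$. In part (c), $r_k\ge1$ for $k=1+\lceil1/\epsilon\rceil$. This completes the proof of Theorem \ref{thm:rate}.

Sufficiency in Corollary \ref{cor:phases}(a) follows from Theorem \ref{thm:rate}(a) and \eqref{eq:compare}. Necessity follows from Proposition \ref{pro:lower} with $k=2$, because $nr_2=(p/n^{1-1/(4s)})^{4s/(4s+1)}$. For part (b), cross-multiplication shows that $\gamma_k(\alpha)-\gamma_{k+1}(\alpha)$ has the sign of $\alpha-\alpha_k$. Since the $\alpha_k$ increase, $\gamma_k$ is the smallest of the exponents on $[\alpha_{k-1},\alpha_k]$.

\section{Proof of Theorem \ref{thm:clt}}
\label{sec:clt}

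All statements in this section are uniform over $\mathcal P$. Here $K$ is bounded. Fix $\delta\in(0,1)$ and make three changes in Section \ref{sec:estimator}. Take $N=\lfloor\delta n/(6K)\rfloor$. Extend the last block $I$ to the end of the sample, so that $|I|\ge(1-\delta)n$. Finally, choose $m_0\le m_\star$ with $m_0/n^{1/(4s)}\to\infty$ and $pm_0/n\to0$, which is possible by assumption.

{\em Step 1:} No pattern in $\mathcal N_k$ is now retained, and these patterns contribute $O(m_0^{-2s})=o(n^{-1/2})$ in total. The errors in \eqref{eq:taylor} and \eqref{eq:pieces} are $o(n^{-1/2})$ as well. By Lemma \ref{lem:random}, the retained patterns with $k\ge2$ are estimated with error $o_P(n^{-1/2})$. Both patterns with $k=1$ use the last block. With $\xi=V_{m_\star}\hat\psi-V_{m_\star}\psi$, it follows that
\[
\hat\vartheta-\vartheta=\langle a_0,\xi b_0\rangle+o_P(n^{-1/2})=\langle a_\psi,\xi b_\psi\rangle+o_P(n^{-1/2}),
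\]
where the second equality uses Lemmas \ref{lem:expand} and \ref{lem:block}(a). The final truncation of $\hat\vartheta$ is omitted in this section.

{\em Step 2:} For bounded $\phi,\chi$ with real coefficients, let $T(\phi,\chi)$ be the centered version of $|I|^{-1}\sum_{t\in I}X_t(\phi)X_t(\chi)$. This is a quadratic form in the innovations, whose matrix has rank at most $|I|$ and norm at most $C|I|^{-1}\|\phi\|_\infty\|\chi\|_\infty$. Hence $T(\phi,\chi)$, like $\langle\phi,\xi\chi\rangle1_{\Omega_I}$, has second moment at most $Cn^{-1}\|\phi\|_\infty^2\|\chi\|_\infty^2$.

For trigonometric polynomials of fixed degree and bounded norm, $T(\phi,\chi)$ and $\langle\phi,\xi\chi\rangle$ differ only by boundary terms and normalization, and so by $O_P(1/n)$. By \eqref{eq:G}, $ga_\psi$ and $gb_\psi$ are trigonometric polynomials with bounded coefficients and frequencies in $\{-h,\ldots,-1\}$ and $\{0,\ldots,\ell_0\}$, respectively. The functions $g^{-1}$ are equicontinuous over $\mathcal P$. Thus $a_\psi$ and $b_\psi$ are approximated by their Fej\'er means uniformly over $\mathcal P$. Letting the degree tend to infinity after $n$ gives
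\[
\langle a_\psi,\xi b_\psi\rangle=T(a_\psi,b_\psi)+o_P(n^{-1/2}).
\]

{\em Step 3:} The variable $X_t(a_\psi)$ is linear in $Z_{t+1},\ldots,Z_{t+h}$, and $X_t(b_\psi)$ is linear in $Z_{t-\ell_0},\ldots,Z_t$. Their products therefore form a stationary, centered and $(h+\ell_0)$-dependent sequence with bounded fourth moments. Up to boundary terms of bounded variance, the sum of the products is
\[
\sum_{t\in I}\sum_{q=1}^{h+\ell_0}Z_t^T\M_qZ_{t-q},
\]
where $\M_q$ is the coefficient of $e^{-\ic q\nu}$ in $(ga_\psi)(gb_\psi)^*$. The summands are uncorrelated, so the long-run variance is $\sum_q\|\M_q\|_F^2=\sigma^2$. Since $\M_{h+\ell_0}=\A_0^Tu(\A_0^{-1}v)^T$, one has $\sigma\ge L^{-2}$. The central limit theorem for finitely dependent arrays \citep{Berk73} now shows that $|I|^{1/2}(\hat\vartheta-\vartheta)/\sigma$ is asymptotically standard normal.

{\em Step 4:} By \eqref{eq:sigma} and \eqref{eq:G}, $\sigma^2=\int(a_\psi^*\psi a_\psi)(b_\psi^*\psi b_\psi)$. Let $\hat\sigma^2=\int(a_0^*\psi_0a_0)(b_0^*\psi_0b_0)$. Lemma \ref{lem:expand} and H\"older's inequality give $|\hat\sigma^2-\sigma^2|\le C\rho$ on $\mathcal G$. All these conclusions hold uniformly over $\mathcal P$ for each fixed $\delta$. They therefore hold along a nonrandom sequence $\delta_n$ that tends to zero slowly enough. For this sequence $|I|/n\to1$, and the theorem follows.

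\appendix

\section{Technical lemmas}

The first lemma lists classical facts; see \citet{Zyg}. Part (a) is M.~Riesz's theorem combined with the Marcinkiewicz--Zygmund extension to Hilbert space valued functions. Parts (b) and (c), the latter being Jackson's inequality, are proved by convolution with scalar kernels and so hold for matrices. Part (d) follows by multiplying approximating polynomials.

\begin{lemma}\label{lem:fourier}
With constants independent of $p$, the following hold.
\begin{itemize}
\item[(a)] $\|P\phi\|_4\le C\|\phi\|_4$;
\item[(b)] $\|V_mF\|_\infty\le3\|F\|_\infty$ and $\|F-V_mF\|_\infty\le4E_m(F)$ for integers $m\ge1$;
\item[(c)] $E_m(F)\le C_qm^{-q}\|F^{(q)}\|_\infty$ for integers $q\ge0$;
\item[(d)] $\|F_1F_2\|_{(s)}\le C\|F_1\|_{(s)}\|F_2\|_{(s)}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $Z_i$ be independent with mean zero, variance one and fourth moments at most $\mu_4$.
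\begin{itemize}
\item[(a)] If $Q=\sum_ic_iZ_i+\sum_{i'<i}c_{ii'}Z_iZ_{i'}$, then $\mE|Q|^4\le C(\sum|c_i|^2+\sum|c_{ii'}|^2)^2$. Moreover, $\mathrm{Var}(Z^T\M Z)\le C\|\M\|_F^2$.
\item[(b)] For nonrandom $d_i\in L^4$, $\mE\|\sum_i(Z_i^2-1)d_i\|_4^2\le C\sum_i\|d_i\|_4^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For martingale differences $D_i$, the inequalities of Burkholder and Minkowski give $(\mE|\sum D_i|^4)^{1/2}\le C\sum(\mE|D_i|^4)^{1/2}$. Two applications prove the first claim of (a), and the second follows by expanding the square. For (b), symmetrize with independent signs $\varsigma_i$. For fixed $x_i\in L^4$,
\[
\mE\Big\|\sum_i\varsigma_ix_i\Big\|_4^4\le3\int\Big(\sum_i\|x_i\|^2\Big)^2\le3\Big(\sum_i\|x_i\|_4^2\Big)^2 .
\]
Take square roots, put $x_i=(Z_i^2-1)d_i$ and average over the $Z_i$.
\end{proof}

\begin{lemma}[\citet{Tro}, Theorem I]\label{lem:tropp}
Let $\mathbf S_t$ be finitely many independent, centered, real $p\times p$ random matrices, with variance parameter $V=\max\{\|\sum_t\mE[\mathbf S_t\mathbf S_t^T]\|,\|\sum_t\mE[\mathbf S_t^T\mathbf S_t]\|\}$. Then, for an absolute constant $C$,
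\[
\mE\Big\|\sum_t\mathbf S_t\Big\|\le C\sqrt{V\log(2p)}+C\log(2p)\big(\mE\max_t\|\mathbf S_t\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[\citet{AB}, Theorem 3.6 of the arXiv version]\label{lem:perc}
Let the vertices of a finite graph carry i.i.d.\ uniform signs $x_i$. For each edge $e=\{i,i'\}$, observe $Y_e=\sqrt{\gamma_e}\,x_ix_{i'}+N_e$, with independent standard normal $N_e$ and signal-to-noise ratio $\gamma_e\ge0$. Declare the edges open independently, with probabilities $\mE[\tanh^2(\gamma_e+\sqrt{\gamma_e}N_e)]$. Then, for any two vertices $i,i'$, the quantity $\mE[\mE[x_ix_{i'}\mid Y]^2]$ is at most the probability that they are joined by an open path.
\end{lemma}

\noindent The opening probability of $e$ is at most $\min\{1,\gamma_e+\gamma_e^2\}\le2\gamma_e$.

\begin{lemma}\label{lem:factor}
Let $\Delta$ be Hermitian with real Fourier coefficients. If $\|\Delta\|_{(s)}\le c$ for a sufficiently small $c$, then $\I+\Delta=g^*g$ for a transfer function $g$ with real coefficients that satisfies {\bf A1} and {\bf A2}.
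\end{lemma}

\begin{proof}
Let $P'$ retain the positive frequencies and half of the constant term. Decompose $F=V_1F+\sum_{j\ge0}F_j$ with $F_j=(V_{2^{j+1}}-V_{2^j})F$. The frequencies of $F_j$ satisfy $2^j<|\tau|<2^{j+2}$, and $\|F_j\|_\infty\le C2^{-js}\|F\|_{(s)}$. On $F_j$, the operator $P'$ acts as the multiplier of $V_{2^{j+1}}$ shifted by $3\cdot2^j$. Thus $\|P'F_j\|_\infty\le3\|F_j\|_\infty$, and summation shows that $P'$ is bounded for $\|\cdot\|_{(s)}$.

By Lemma \ref{lem:fourier}(d), the map $\varphi\mapsto P'(\Delta-\varphi^*\varphi)$ is then a contraction on a ball of radius $C\|\Delta\|_{(s)}$. Its fixed point has real coefficients and no negative frequencies. Since $P'F+(P'F)^*=F$ for Hermitian $F$, the function $g=\I+\varphi$ satisfies $g^*g=\I+\Delta$. Because $L>1$, condition {\bf A1} holds for small $c$, and {\bf A2} follows from the maximum principle applied to $\varphi$.
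\end{proof}

\end{document}
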